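# Sum-of-Squares Inner Approximations of Planar Regions of Attraction Can Require Towers of Exponentials of Quadratic Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones and Peet proposed Sum-of-Squares (SOS) programs, indexed by a degree $d$, that approximate a bounded region of attraction from inside and converge to it in volume. We study how slow this convergence can be for locally exponentially stable polynomial ODEs in the plane.

For every $m\ge 21$ we construct such an ODE, of degree at most $m$, whose region of attraction is a bounded convex set defined by two polynomial inequalities. For small $\varepsilon$, every compact forward invariant subset that misses area at most $\varepsilon$ has algebraic degree greater than a tower of $\lceil m^2/75\rceil$ exponentials of $1/\varepsilon$. The SOS error therefore decays no faster than the reciprocal of the $\lceil m^2/75\rceil$-fold logarithm of $d$.

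Conversely, suppose that the region of attraction is bounded and that an index $h$, which measures how tightly its trajectories spiral, is finite. We prove that the error is eventually at most the reciprocal of the $(h+300m^2)$-fold logarithm of $d$. One has $h\le1$ when each backward trajectory in the region tends to a limit cycle, to a focus with non-real eigenvalues, or to a point without spiralling. In this class the worst-case height of the tower is $\Theta(m^2)$.

## I. Introduction

Let $\phi_f(x,t)$ be the solution map of an Ordinary Differential Equation (ODE) $\dot x=f(x)$ with an exponentially stable equilibrium at the origin. Its maximal Region of Attraction (ROA) is
$$ROA_f:=\{x:\lim_{t\to\infty}\phi_f(x,t)=0\}.$$
This set describes the disturbances from which the system recovers. It is usually estimated from inside by a sublevel set of a Lyapunov function. When that function is found by SOS programming, its degree governs the cost.

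Polynomial Lyapunov functions exist on bounded sets under exponential stability [2]. Jones and Peet [1] went further. For a bounded ROA they gave a sequence of convex SOS programs, of degree $d$, whose solutions define subsets of $ROA_f$ with volume error $e_d\to0$. They give no rate, and this paper asks what rate can be added to their theorem.

The closest quantitative results that we know concern a fixed ball. There, a degree exponential in the ratio of the Lipschitz constant to the decay rate is sufficient [3]. Zhao, Zhao and Gan [4] showed that it is also necessary, for a family of systems in dimension eight. Polynomial convergence rates are known for several other SOS hierarchies [5]. For analytic systems the ROA itself can be non-computable [6]. None of these results says how the degree must grow for one fixed polynomial system with a simple ROA.

We answer this question in the plane, in terms of the degree $m$ of $f$. Write $\log_k$ for the $k$-fold logarithm.

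1. For each $m\ge21$ there is a system satisfying the hypotheses of [1] for which $e_d\ge1/\log_{\lceil m^2/75\rceil}d$ for all large $d$ (Theorem 1). Its ROA is convex and semialgebraic, and $|x|^2$ decreases along every nonzero trajectory in it. The obstruction applies to every compact forward invariant subset of the ROA. It therefore also covers compact sublevel sets of rational and piecewise polynomial Lyapunov functions.
2. Every locally exponentially stable planar polynomial system with a bounded ROA and finite *winding height* $h$ (Definition 2) satisfies $e_d\le1/\log_{h+300m^2}d$ for all large $d$ (Theorem 2). The systems of Theorem 1 have $h=0$, so the order $m^2$ is sharp.

Several ingredients are due to others. Passage near a semi-hyperbolic saddle contracts distances exponentially, and repeated passages produce towers. This is classical in work on Dulac's problem [9], [10]. Ahmadi, Krstic and Parrilo [7] used an exponential excursion to rule out global polynomial Lyapunov functions. Gasanov [8] used resolution of singularities to relate excursions near a planar sink to the existence of local semialgebraic Lyapunov functions. Our passage from a smooth function to an SOS certificate follows the scheme of [5]. To our knowledge, the degree bound for invariant sets, the construction of quadratic height and the matching upper bound are new.

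Section III states the problem. Sections IV and V prove the lower bound, and Sections VI and VII prove the upper bound. Examples are given in Section VIII and conclusions in Section IX. The appendices contain two auxiliary estimates and the results that we quote.

## II. Notation

### A. Set and Polynomial Notation

We write $|x|$ for the Euclidean norm, $\mu$ for area and $B_R$ for the open disc of radius $R$ about the origin. The space of polynomials in two variables of degree at most $d$ is $\mathcal P_d$, and $\Sigma_d$ is its cone of sums of squares. For a function $p$ we put $p^\perp:=(\partial_2p,-\partial_1p)$ and $\dot p:=\nabla p\cdot f$.

### B. Tower Notation

Let $\exp_0(t):=t$ and $\exp_{k+1}(t):=e^{\exp_k(t)}$, and let $\log_k$ be the inverse of $\exp_k$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$ and on the fixed parameters of the SOS program, as may the meaning of "small" and "large".

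We write $E_k(t)$ for any quantity that is at most $\exp_k(t^C)$ for large $t$. Sums and products of such quantities are again $E_k(t)$, and $E_k(E_l(t))=E_{k+l}(t)$.

## III. The Problem of Bounding the Degree of an Inner Approximation

Call a polynomial vector field $f$ on $\mathbb R^2$ *admissible* if $f(0)=0$, the Jacobian $f'(0)$ is Hurwitz, and $D:=ROA_f$ is bounded. The set $D$ is then open, connected and invariant in both time directions.

Fix $\lambda>0$, an integer $\beta\ge1$, a radius $R$ and a measurable set $\Lambda$ with $D\subseteq\Lambda\subseteq B_R$. Put $g:=R^2-|x|^2$. The program of [1] is
$$
\begin{aligned}
P_d\in\arg\min_{J\in\mathcal P_d}\ &\int_\Lambda J\,dx\quad\text{such that}\quad J(0)\ge0,\\
&-\nabla J\cdot f-\lambda|x|^{2\beta}(1-J)=s_0+s_1g,\\
&J-1=s_2+\nu g,\qquad s_0,s_1,s_2\in\Sigma_d,\quad\nu\in\mathcal P_d.
\end{aligned}\tag{1}
$$
The area *missed* by a feasible $J$ is $\mu\{x\in D:J(x)\ge1\}$. We write $e_d$ for the area missed by any solution $P_d$.

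On $D$ define $V(x):=\int_0^\infty|\phi_f(x,t)|^{2\beta}dt$. Let $U:=e^{-\lambda V}$ on $D$ and $U:=0$ elsewhere, so that $1-U$ is the converse Lyapunov function of [1]. Fix a closed elliptic disc $\mathcal E\subset D$ about the origin, on whose boundary $f$ points strictly inward. If $t(x)$ is the time needed to reach $\mathcal E$, then
$$c\,t(x)\le V(x)\le C(1+t(x))\quad\text{for }x\in D.\tag{2}$$

The next lemma is essentially [1, Prop. 3].

**Lemma 1.** *Let $J$ be feasible for (1) and put $F:=1-J$. Then $F\le U$ on $\overline B_R$. For each $\eta>0$, the set $\{x\in\overline B_R:F(x)\ge\eta\}$ is a compact forward invariant subset of $D$, and its boundary lies in $\{F=\eta\}$.*

*Proof.* We have $F(0)\le1$, $F\le0$ on $\partial B_R$, and $\dot F\ge\lambda|x|^{2\beta}F$ on $\overline B_R$. If $x\in\overline B_R$ and $F(x)>0$, then $F$ is nondecreasing along the trajectory of $x$, which therefore never reaches $\partial B_R$. Moreover,
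$$F(\phi_f(x,t))\ge F(x)\exp\Big(\lambda\int_0^t|\phi_f(x,s)|^{2\beta}ds\Big).$$
The left side is bounded, so the integral converges. The trajectory thus comes arbitrarily close to the origin, and $x\in D$. Letting $t\to\infty$ gives $F(x)\le U(x)$. ∎

**Definition 1.** The *degree* of a set $K\subset\mathbb R^2$ is the least degree of a nonzero polynomial that vanishes on $\partial K$, or $\infty$ if there is none. We denote by $d_f(\varepsilon)$ the least degree of a compact forward invariant set $K\subset D$ with $\mu(D\setminus K)\le\varepsilon$.

A set whose boundary is covered by $n$ algebraic curves of degree at most $d$ has degree at most $nd$. No restriction is placed on coefficients. Letting $\eta\to0$ in Lemma 1 shows that
$$d_f(\varepsilon)\le d\quad\text{if some }J\text{ feasible at degree }d\text{ misses area less than }\varepsilon.\tag{3}$$

The upper bound involves one more property of the flow.

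**Definition 2.** Let $\Gamma$ be a backward trajectory in $D\setminus\{0\}$, with limit set $\Omega$. A *section* for $\Gamma$ is an injective analytic arc $\sigma:[0,1]\to\mathbb R^2$ that is transverse to $f$ on $(0,1]$ and meets $\Omega$ exactly at $\sigma(0)$. Let $n(s)$ be the number of times $\Gamma$ crosses $\sigma([s,1])$.

The *winding height* $h(f)$ is the least integer $h\ge0$ such that, for every such $\Gamma$ and $\sigma$, we have $n(s)\le\exp_h(1/s)$ for all small $s$. It is $\infty$ if there is no such integer.

**Lemma 2.** *Suppose that every backward trajectory in $D\setminus\{0\}$ either*

1. *converges to a point, with bounded polar angle about that point, or*
2. *tends to a periodic orbit or to an equilibrium with non-real eigenvalues.*

*Then $h(f)\le1$. If only the first case occurs, then $h(f)=0$.*

*Proof.* Near $\Omega$, use as coordinates the distance $\rho$ to $\Omega$ and an angle $\theta$. The function $\rho^2\circ\sigma$ is analytic and nonconstant near $0$. Hence $\rho(\sigma(s))\ge cs^C$, and near $\sigma(0)$ the section is a graph $\theta=\theta_\sigma(\rho)$ with $\theta_\sigma$ bounded.

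All crossings of the section have the same direction. So, along the tail of $\Gamma$, the function $\theta-\theta_\sigma(\rho)$ passes each multiple of $2\pi$ at most once. In the first case this shows that $n(s)$ is bounded.

In the second case the return map is analytic and is not the identity. The $j$th turn of $\Gamma$ therefore lies within $Cj^{-c}$ of $\Omega$, which gives $n(s)\le Cs^{-C}$. ∎

For polycycles and degenerate foci, finiteness of $h(f)$ is a quantitative form of Dulac's problem. We keep it as a hypothesis and use no result from [9] or [10]. See [11] for the status of the latter.

## IV. Chains of Slow Corners Force Invariant Sets to Have High Degree

**Definition 3.** A point $z\in\partial D$ is a *slow corner* if there are polynomials $u,v$, vanishing at $z$ and forming local coordinates there, such that near $z$
$$D=\{u>0,\ v>0\},\qquad\dot u=-au,\qquad\dot v=bv.$$
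Here $a$ and $b$ are smooth, $a(z)>0$, $b(z)=0$, and $b>0$ wherever $u\ge0$ and $v>0$.

The *incoming edge* is $\{v=0,u>0\}$ and the *outgoing edge* is $\{u=0,v>0\}$. Distinct slow corners $z_1,\dots,z_k$ form a *chain* if, for each $j<k$, the outgoing edge of $z_j$ and the incoming edge of $z_{j+1}$ lie on one trajectory.

Each slow corner pushes an invariant set exponentially closer to $\partial D$. Closeness alone costs no degree. The cost arises at the last corner, where the boundary of the set must approach $\partial D$ faster than an algebraic curve of low degree can.

**Proposition 1.** *If $f$ is admissible and $\partial D$ contains a chain of $k\ge2$ slow corners, then $d_f(\varepsilon)>\exp_{k-2}(1/\varepsilon)$ for all small $\varepsilon$.*

*Proof.* Let $K\subset D$ be compact and forward invariant, of finite degree $d$, with $\mu(D\setminus K)\le\varepsilon$. At each corner fix a small square $0\le u,v\le\rho$ in which Definition 3 holds, $a>0$, and $b/a\le C(u+v)$. Along a trajectory of $D$ in this square, $u$ decreases and $v$ increases until it reaches $\rho$.

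**Step 1: entering the chain.** At $z_1$, the field is transverse to the side $u=\rho$. The points that reach the segment $\{u=\rho,\ 0<v\le s\}$ within unit time lie in $D$ and have area at least $cs$. By invariance, $K$ contains a point $(\rho,s_1)$ with $0<s_1\le C\varepsilon$.

**Step 2: passing a corner.** Follow the trajectory from a point $(\rho,s)$, using the parameter $\tau:=\log(\rho/u)$. Then
$$\frac{d}{d\tau}\frac1v=-\frac{b}{av}\ge-C\rho e^{-\tau}\frac1v-C.$$
The integrating factor $\exp(C\rho(1-e^{-\tau}))$ lies between $1$ and $e^{C\rho}$. Hence, inside the square,
$$\frac1v\ge\frac cs-C\tau.\tag{4}$$
For small $s$, the trajectory therefore reaches $v=\rho$ with $u\le\rho e^{-c/s}$.

The flow along the connecting edge is a local diffeomorphism from this side of the square to the side $u=\rho$ of the next square, and it preserves $D$. So $K$ contains points $(\rho,s_j)$ at the successive corners, with $0<s_{j+1}\le Ce^{-c/s_j}$. In particular,
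$$1/s_k\ge\exp_{k-1}(c/\varepsilon).\tag{5}$$

**Step 3: the boundary of $K$ at the last corner.** Follow the trajectory of $(\rho,s_k)$ until $u=s_k$. Here $\tau=\log(\rho/s_k)$, so by (4) it reaches a point $(s_k,s)\in K$ with $s_k\le s\le Cs_k$. For $v\in[s,2s]$ define
$$\psi(v):=\min\{u\in[0,\rho]:(u,v)\in K\}.$$
Invariance gives $\psi(v)\le s$. Since $K$ is a compact subset of $D$, we have $\psi(v)>0$. Thus $(\psi(v),v)\in\partial K$.

The trajectory from this point stays in $K$. While $v\le2s$, it satisfies $d\log u/dv=-a/(bv)\le-c/s^2$. Therefore
$$\log\psi(v)-\log\psi(v')\ge\frac c{s^2}(v'-v)\quad\text{for }s\le v<v'\le2s.\tag{6}$$

**Step 4: the degree.** Let $G\ne0$ have degree $d$ and vanish on $\partial K$. Let $l$ bound the degrees of $u$ and $v$, and put $n:=2ld$. The space $\mathcal P_{ln}$ modulo multiples of $G$ has dimension at most
$$d(ln+1)=n^2/2+d<\dim\mathcal P_n.$$
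So there is a nonzero $H\in\mathcal P_n$ such that $G$ divides $H(u(x),v(x))$. In particular $H(\psi(v),v)=0$ on $[s,2s]$.

Lemma 7 (Appendix B) and (6) now give $c/s\le18n^5$. By (5), $d^5\ge c\exp_{k-1}(c/\varepsilon)$, which proves the claim. ∎

## V. A Vector Field with Quadratically Many Slow Corners

We bound $D$ by two nearby ovals that cross quadratically many times, and make each crossing on a certain arc a slow corner.

### A. Two Interlacing Ovals

Fix an integer $r\ge2$ and put
$$p:=1-|x|^2-x_1^{2r},\qquad O:=\{p=0\},\qquad N:=r(2r+1)-1.$$
The Hessian of $p$ is negative definite, and $p^\perp$ is a counterclockwise tangent to the oval $O$. The function $x\cdot p^\perp=2rx_1^{2r-1}x_2$ vanishes only on the axes and is positive in the open first quadrant.

**Lemma 3.** *There are $A,B\in\mathcal P_{2r-1}$ with rational coefficients, and a compact arc $I\subset O$ in the open first quadrant, with the following properties.*

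1. *All zeros of $AB|_O$ are simple and lie off the axes.*
2. *The zeros in $I$, in clockwise order, are $z_1,\dots,z_{2N}$. The polynomial $A$ vanishes at those of odd index, and $B$ at those of even index.*
3. *$AB>0$ on $I$ between $z_1$ and $z_2$.*

*Proof.* The polynomial $1-x_1^2-x_1^{2r}$ is not a square, so $p$ is irreducible of degree $2r$. By Bézout's theorem, no nonzero element of $\mathcal P_{2r-1}$ vanishes on an arc of $O$. The restrictions to $O$ therefore form a space of analytic functions of dimension $N+1$, and its Wronskian is nonzero at some point of the open first quadrant.

On a short arc $I$ about this point, no nonzero element has more than $N$ zeros, counted with multiplicity. Otherwise Rolle's theorem and compactness would give a nonzero element with a zero of order $N+1$ at that point.

Choose $2N$ interior points of $I$. Choose nonzero $A$ and $B$ that vanish at the $N$ odd points and the $N$ even points respectively. These zeros are simple, and there are no others in $I$. Adding small generic constants to $A$ and $B$ gives property 1 and preserves property 2. Both properties are open, so the coefficients can be made rational. Finally, change the sign of $A$ if necessary. ∎

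For a small rational $\delta>0$ put
$$q:=p+\delta AB,\qquad D_0:=\{p>0,\ q>0\}\subset B_1.$$
For small $\delta$, the polynomial $q$ is strictly concave on $\overline B_2$, positive at $0$ and negative on $\partial B_2$. So $D_0$ is convex, and $\{q=0\}\cap B_2$ is an analytic oval close to $O$. Concavity gives $x\cdot\nabla p<0$ on the first oval and $x\cdot\nabla q<0$ on the second.

The ovals meet at the zeros of $AB|_O$, which we call corners. At each corner
$$\Delta:=\nabla q\cdot p^\perp=-\nabla p\cdot q^\perp=\delta\,\nabla(AB)\cdot p^\perp$$
is nonzero, so $(p,q)$ are local coordinates there. We take $\delta$ so small that $x\cdot q^\perp$ and $x\cdot p^\perp$ have the same nonzero sign at every corner and on a fixed neighbourhood of $I$.

### B. The Vector Field and Its Region of Attraction

Define
$$f:=-qA^2\,(x\cdot p^\perp)\,p^\perp-pB^2\,(x\cdot q^\perp)\,q^\perp-pq\,x.\tag{7}$$
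Since $\deg q\le4r-2$, we have $\deg f\le14r-7$. Direct calculation gives
$$x\cdot f=-qA^2(x\cdot p^\perp)^2-pB^2(x\cdot q^\perp)^2-pq|x|^2,\tag{8}$$
$$\dot p=p\big[B^2(x\cdot q^\perp)\Delta-q\,x\cdot\nabla p\big],\qquad\dot q=q\big[-A^2(x\cdot p^\perp)\Delta-p\,x\cdot\nabla q\big].\tag{9}$$

**Proposition 2.** *For small $\delta$, the field (7) is admissible, $ROA_f=D_0$ and $h(f)=0$. The points $z_1,\dots,z_{2N}$ form a chain of slow corners.*

*Proof.* By (9), $D_0$ is invariant in both time directions. By (8), $x\cdot f\le-pq|x|^2$ on $\overline D_0$, so the origin is exponentially stable.

At a boundary point that is not a corner we have $\delta AB=q-p\ne0$. Hence the zeros of $x\cdot f$ in $\overline D_0$ are the origin, the corners, and the critical points of $|x|$ on the edges. This set is finite, because neither oval is a circle about the origin. By LaSalle's principle, each trajectory in $D_0$ converges to one of these points in each time direction.

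We show that a forward limit $z$ cannot lie on $\partial D_0$.

**Case 1: $z$ is a corner.** If $(x\cdot p^\perp)\Delta>0$ at $z$, then (9) gives $\dot p>0$ in $D_0$ near $z$. Otherwise it gives $\dot q>0$ there. Both are incompatible with convergence to a point where $p=q=0$.

**Case 2: $z$ is a critical point on an edge.** Suppose $p(z)=0<q(z)$. Then $z=-\gamma\nabla p(z)$ for some $\gamma>0$, so $z\cdot q^\perp=\gamma\Delta$. At $z$, the first bracket in (9) equals
$$\gamma B^2\Delta^2+\gamma q|\nabla p|^2>0.$$
Again $\dot p>0$ in $D_0$ near $z$. The case $q(z)=0<p(z)$ is symmetric.

Thus every trajectory in $D_0$ tends to the origin. No trajectory enters $D_0$ from outside, so $ROA_f=D_0$. Every nonzero backward trajectory in $D_0$ converges to a boundary point, and by convexity its polar angle about that point is bounded. Lemma 2 gives $h(f)=0$.

For odd $j$, the function $AB$ increases clockwise at $z_j$, so $\Delta(z_j)<0$. Take $(u,v)=(p,q)$. By (9), $a(z_j)=B^2(x\cdot q^\perp)|\Delta|>0$, and near $z_j$
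$$b=A^2(x\cdot p^\perp)|\Delta|+p\,|x\cdot\nabla q|.$$
This vanishes at $z_j$ and is positive when $p>0$. It is also positive when $p=0<q$, because then $A\ne0$. So $z_j$ is a slow corner. For even $j$ we have $\Delta(z_j)>0$, and the same argument applies with $(u,v)=(q,p)$.

Finally, the edge from $z_j$ to $z_{j+1}$ lies on or close to $I$. There $x\cdot p^\perp$ and $x\cdot q^\perp$ are positive, so by (7) the open edge is a single clockwise trajectory. ∎

**Theorem 1.** *Let $m\ge21$ and $k:=\lceil m^2/75\rceil$. There is an admissible $f$ of degree at most $m$, with integer coefficients and $h(f)=0$, for which the following hold.*

1. *$ROA_f$ is convex and is defined by two strict polynomial inequalities of degree at most $m$. Moreover, $x\cdot f(x)<0$ on $ROA_f\setminus\{0\}$.*
2. *$d_f(\varepsilon)>\exp_k(1/\varepsilon)$ for all small $\varepsilon$.*
3. *For every choice of $\lambda,\beta,R,\Lambda$ and all large $d$, every feasible point of (1) misses area at least $1/\log_kd$. In particular, $e_d\ge1/\log_kd$.*

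*Proof.* Take $r:=\lfloor(m+7)/14\rfloor\ge2$ and multiply (7) by a positive common denominator. Then $14r-7\le m\le14r+6\le17r$, so
$$2N-2=4r^2+2r-4\ge4r^2\ge k.$$
Statements 1 and 2 follow from (8) and Propositions 1 and 2.

Suppose a feasible point missed area less than $\varepsilon:=1/\log_kd$. For large $d$, (3) and statement 2 would give $d\ge d_f(\varepsilon)>\exp_k(1/\varepsilon)=d$, a contradiction. ∎

Small discs about the origin are forward invariant for this field. It therefore meets all the hypotheses on the vector field in [1, Theorem 1].

## VI. Most Trajectories Converge Within a Tower of Time

Throughout this section $f$ is admissible, of degree at most $m$, with $h:=h(f)<\infty$. We put $\kappa:=64m^2$. Our aim is to bound the area of the set where $V$ is large. We show that, apart from an initial spiral, almost every trajectory makes $O(m^2)$ slow passages, and that each passage costs at most one exponential.

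### A. Removing Degenerate Equilibria

**Lemma 4.** *There are a connected open set $M\subset\mathbb R^2$, an open subset $M^\circ$, an analytic map $\pi:M\to\mathbb R^2$, and an analytic vector field $X$ and function $w$ on $M$, such that $\pi'\cdot(wX)=f\circ\pi$ and the following hold.*

1. *The map $\pi$ takes $M^\circ$ diffeomorphically onto the plane minus finitely many nonzero equilibria. It is proper on the closure of $M^\circ$ in $M$, and takes the boundary of $M^\circ$ to those equilibria.*
2. *Apart from the point corresponding to the origin, $X$ has at most $16m^2$ zeros in that closure. Each is isolated and has real eigenvalues, not both zero.*

*Proof.* Write $f=w_0X_0$, where the components of $X_0$ are coprime. Since $f'(0)$ is invertible, $w_0(0)\ne0$. By Bézout's theorem, the zeros of $X_0$ have total multiplicity at most $m^2$. By Theorem 5 (Appendix C), blowing up the non-elementary zeros repeatedly leaves at most $4m^2$ zeros, all elementary.

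We perform each real blow-up in polar form. At a zero $z$, pull back by
$$y\mapsto z+(|y|-1)\,y/|y|,\qquad|y|>1/2,$$
and absorb into $w$ the largest power of $|y|-1$ that divides the field. Let $M^\circ$ be the part where $|y|>1$ at every stage.

The closure of $M^\circ$ is the usual blown-up surface cut open along its exceptional curves. These curves cross normally, so each point has at most four copies. Finally, blow up each remaining zero with non-real eigenvalues, except the origin. This creates no new zeros. ∎

We identify $D$ with its lift to $M^\circ$. In the rest of this section $\overline D$ is its closure in $M$, which is compact. Since $\pi$ has bounded derivative there, it suffices to bound areas in $M$.

Choose signs so that $w>0$ on $D$. Then $X$ and $f$ have the same forward orbits in $D$. Cut $X$ off outside a neighbourhood of $\overline D$, so that its flow $\Phi_\tau$ is complete and has Lipschitz constant at most $e^{C|\tau|}$. Unless stated otherwise, trajectories and times now refer to $X$.

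Around each zero $z\in\overline D\setminus\{0\}$ choose a small neighbourhood, called its *box*. For a hyperbolic node take an ellipse transverse to $X$, and put $Y:=\{z\}$. Otherwise take a square in the coordinates of Theorem 6 (Appendix C), and let $Y$ be the union of its two axes. The normal forms give two properties.

- **(B1)** Consider a trajectory that starts in the box at distance at least $\delta$ from $Y$, with $\delta$ small. It either converges to $z$ or leaves the box within time $\delta^{-C}$.
- **(B2)** Suppose a backward trajectory converges to $z$, and fix one of its sides. Either the nearby backward trajectories on that side also converge to $z$ within the box, or the trajectory bounds a hyperbolic sector (a saddle quadrant) on that side.

Each box has at most four hyperbolic sectors, so there are at most $\kappa$ in all.

### B. Leaving a Spiral

Let $\Gamma\subset\overline D$ be a backward trajectory that is not periodic and does not converge to a point. By the Poincaré–Bendixson theorem and (B2), it spirals onto a set $\Omega$. This set is a periodic orbit or a closed chain of separatrices passing through distinct hyperbolic sectors.

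Take a short analytic transversal $\sigma$ on the side of $\Gamma$, with $\sigma(0)\in\Omega$ outside the boxes. For $0<s\le1$, the forward trajectory of $\sigma(s)$ follows $\Omega$ once around and returns at a point $\sigma(s')$ with $s'>s$. We call this arc a *turn*, and the union of the turns a *collar*. A collar is backward invariant.

**Lemma 5.** *If the collar is thin enough, each of its points at distance at least $\delta$ from $\Omega$ leaves it within time $E_{h+2\kappa}(1/\delta)$.*

*Proof.* We first show that a thin collar avoids the analytic set $Z:=\{f\circ\pi=0\}$. Otherwise points of $Z$ in the collar accumulate at a point of $\Omega$. Analytic sets are locally path connected, so $Z$ then contains a path of small diameter from the collar to $\Omega$. Every forward trajectory that starts deep enough in the collar meets this path. But $D$ has points arbitrarily deep in the collar, because $\Gamma\subset\overline D$, and $D\cap Z=\{0\}$. This is a contradiction.

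The collar is connected, meets $D$ and avoids $Z$. It therefore lies in $M^\circ$, and $w>0$ on it. The backward trajectory of a point of $D$ in the collar thus projects to a backward trajectory of $f$ in $D$, for which $\pi\circ\sigma$ is a section. The return map is increasing. So, by Definition 2, the trajectory of any point $\sigma(s)$ leaves the collar after at most $\exp_h(1/s)+C$ turns.

Now take a point at distance at least $\delta$ from $\Omega$. If it lies in one of the sectors of the chain, it leaves that sector within time $\delta^{-C}$, by (B1). Since $\Omega$ is invariant, its distance to $\Omega$ is then at least $\delta\exp(-C\delta^{-C})$. Passages between sectors take bounded time.

After at most $\kappa$ sectors, the point completes its current turn. This takes time $E_\kappa(1/\delta)$ and ends at a point $\sigma(s)$ with $1/s=E_\kappa(1/\delta)$. Each later turn starts at distance at least $cs$ from $\Omega$, and so takes time $E_\kappa(1/s)$. The total time is at most
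$$E_\kappa(1/\delta)+\big(\exp_h(1/s)+C\big)E_\kappa(1/s)=E_{h+2\kappa}(1/\delta).\qquad∎$$

### C. Counting the Slow Passages

Let $\tau(x)$ be the time that $x\in D$ needs to reach $\mathcal E$ under $X$.

**Lemma 6.** *There are finitely many collars, each satisfying Lemma 5, with the following property. For almost every $x\in D$, the interval $[0,\tau(x)]$ consists of an initial interval, possibly empty, spent in one collar, followed by at most $2\kappa+2$ further intervals. Each of these has length at most $C$ or is spent in a single box.*

*Proof.* Every $x\in D\setminus\mathcal E$ lies on the backward trajectory of a point $y\in\partial\mathcal E$, and the arc from $x$ to $y$ lies in $D$.

Fix $y_0\in\partial\mathcal E$ and one side of its backward trajectory $\Gamma$. One of the following holds.

- (a) $\Gamma$ leaves $\overline D$.
- (b) $\Gamma$ spirals into a collar.
- (c) $\Gamma$ converges to a zero, as do the nearby trajectories on the chosen side.
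- (d) $\Gamma$ bounds a hyperbolic sector on the chosen side.

In case (d), replace $\Gamma$ by the other separatrix of that sector, choose the side facing the sector, and repeat.

No sector occurs twice. Indeed, a sector determines the trajectory and the side along which we arrived at it. These determine the preceding sector, by following the trajectory forward in time. A repetition would therefore force a repetition of the first sector. But we arrived at the first sector along a trajectory whose forward limit is the origin, so it has no preceding sector. The procedure thus ends in (a), (b) or (c) after at most $\kappa$ sectors.

By continuous dependence, the backward trajectories of all $y$ near $y_0$ on the chosen side cross the same sectors. They then leave $\overline D$, or enter a collar or a box and remain there. The at most $\kappa+1$ connecting passages take uniformly bounded time.

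Apply this to both sides of every $y_0$. By compactness, finitely many of the resulting punctured neighbourhoods cover all but finitely many points of $\partial\mathcal E$. The trajectories through the omitted points have zero area. ∎

**Proposition 3.** *For each small $\delta$ there is $T=E_{h+4\kappa+3}(1/\delta)$, with $T\ge1/\delta$, such that $\mu\{x\in D:V(x)>T\}\le C\delta$.*

*Proof.* We first bound $\tau(x)$. Discard the $\delta$-neighbourhoods of the limit sets of the collars in Lemma 6. These limit sets have finite length, so we lose area at most $C\delta$. For the remaining points, the initial interval ends by a time $T_0=E_{h+2\kappa}(1/\delta)$. We may take $T_0\ge1/\delta$.

Let $S(L)$ be the set of points of $D$ that stay in a single box throughout $[0,L]$. Points of $D$ converge to no zero other than the origin. So (B1) gives $\mu(S(L))\le CL^{-c}$.

Put $T_{j+1}:=e^{C_1T_j}$, where $C_1$ is a large constant. Suppose that interval $j$ ends by time $T_j$, but interval $j+1$ does not end by time $T_{j+1}$. Then $\Phi_{T_j}(x)\in S(T_{j+1}-T_j)$. The set of such $x$ has area at most
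$$Ce^{CT_j}(T_{j+1}-T_j)^{-c}\le e^{-T_j}\le\delta.$$
Hence, outside a set of area $C\delta$,
$$\tau(x)\le T_*:=T_{2\kappa+2}=E_{h+4\kappa+2}(1/\delta).$$

We now return to the time of $f$, which is
$$t(x)=\int_0^{\tau(x)}\frac{d\tau}{w(\Phi_\tau(x))}.$$
If $\nabla w\cdot X\equiv0$, then $w$ is constant on trajectories and $t(x)\le C\tau(x)$. Otherwise put $\zeta:=e^{-C_2T_*}$, where $C_2$ is a large constant. For small $\delta$ we have $\zeta<\min_{\mathcal E}w$.

Suppose $w$ takes a value below $\zeta$ on the arc from $x$ to $\mathcal E$. Then either $w(x)<\zeta$, or the minimum of $w$ on the arc is attained at a point of
$$Z_\zeta:=\{y\in\overline D:\nabla w\cdot X=0,\ 0<w<\zeta\}.$$
By the Łojasiewicz inequality, the first possibility concerns an area of at most $C\zeta^c$.

For the second, cover $\{\nabla w\cdot X=0\}\cap\overline D$ by finitely many points and analytically parametrized compact arcs. On each arc, $w$ either vanishes identically or has finitely many zeros, each of finite order. So $Z_\zeta$ has length at most $C\zeta^c$. The points that reach $Z_\zeta$ within time $T_*$ therefore have area at most $CT_*e^{CT_*}\zeta^c$.

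For large $C_2$ both areas are at most $\delta$. All remaining points satisfy $t(x)\le T_*/\zeta=E_{h+4\kappa+3}(1/\delta)$, and (2) completes the proof. ∎

## VII. A Convergence Rate for the SOS Programs

**Theorem 2.** *Let $f$ be admissible, of degree at most $m$, with finite winding height $h$. Put $k:=h+300m^2$. For every $\lambda>0$, every integer $\beta\ge1$ and every choice of $R,\Lambda$ with $ROA_f\subseteq\Lambda\subseteq B_R$,*
$$e_d\le\frac1{\log_kd}\quad\text{for all large }d.$$
*Moreover, $d_f(\varepsilon)\le\exp_k(1/\varepsilon)$ for all small $\varepsilon$.*

*Proof.* Apply Proposition 3 with $\delta=\varepsilon^2$, and use the resulting $T$ in Proposition 4 (Appendix A). For small $\varepsilon$, some feasible point and every solution of (1) miss area less than $\varepsilon$ as soon as
$$d\ge e^{CT}=E_{h+4\kappa+4}(1/\varepsilon).$$
Since $4\kappa+4=256m^2+4<300m^2$, this holds whenever $d\ge\lfloor\exp_k(1/\varepsilon)\rfloor$. Taking $\varepsilon=1/\log_kd$ gives the first claim, and (3) gives the second. ∎

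Theorems 1 and 2 together determine the order of the worst case.

**Corollary 1.** *Let $k(m)$ be the least $k$ such that $e_d=O(1/\log_kd)$ for every admissible $f$ of degree at most $m$ with $h(f)\le1$. Then, for $m\ge21$,*
$$m^2/75\le k(m)\le300m^2+1.$$
*This holds whether the parameters of (1) are arbitrary or are chosen as favourably as possible for each $f$.*

## VIII. Examples

**Example 1.** The ROA of the reversed Van der Pol oscillator, considered in [1], is the interior of a hyperbolic limit cycle. The area of $\{V>T\}$ therefore decays exponentially in $T$, and Proposition 4 gives $e_d=O(d^{-c})$. The behaviour of this benchmark is very far from the worst case.

**Example 2.** Towers of linear height already occur when the ROA is a polygon. Consider a convex $n$-gon with sides $\ell_j:=1-\nu_j\cdot x=0$, numbered cyclically. Let $z_j$ be the vertex between sides $j$ and $j+1$, and let $t_j$ be the unit tangent of side $j$ pointing towards $z_j$. Assume that $t_j\cdot z_j\ne0$ for every $j$. With $\ell:=\prod_j\ell_j$ and a large constant $\gamma$, put
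$$f:=-\gamma\,\ell\,x-\sum_j\ell_{j-1}\frac{\ell}{\ell_j}\,(t_j\cdot x)\,t_j.$$
This field has degree at most $n+1$ and is tangent to every side. On the polygon it satisfies $x\cdot f\le-\gamma\ell|x|^2$.

Near $z_j$ write $u=\ell_{j+1}$, $v=\ell_j$ and $\ell=uv\omega$, where $\omega>0$. Then
$$\dot u=u\omega\big[\ell_{j-1}(t_j\cdot x)(\nu_{j+1}\cdot t_j)+O(v)\big],$$
$$\dot v=v\omega\big[v\,(t_{j+1}\cdot x)(\nu_j\cdot t_{j+1})+u\,(\gamma(1-v)+O(1))\big],$$
where the $O(1)$ term does not depend on $\gamma$. Convexity gives $\nu_{j+1}\cdot t_j>0>\nu_j\cdot t_{j+1}$.

If $t_j\cdot z_j>0$, then $u$ increases near $z_j$. If $t_j\cdot z_j<0$, then also $t_{j+1}\cdot z_j<0$, because $-z_j$ is a positive combination of $-t_j$ and $t_{j+1}$. In that case the equations have the form required in Definition 3, and $v$ increases near $z_j$. Near a critical point of $|x|$ on side $j$, the function $\ell_j$ increases.

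As in Proposition 2, it follows that the ROA is the open polygon. Consecutive vertices with $t_j\cdot z_j<0$ form a chain of slow corners.

Take a regular $n$-gon of circumradius $1$ with a generic centre $z_*$ satisfying $|z_*|=1/3$. Then $t_j\cdot z_j=\sin(\pi/n)+t_j\cdot z_*$, which is negative for $n/2-O(1)$ consecutive indices. Proposition 1 gives a tower of height $n/2-O(1)$.

## IX. Conclusion

No fixed iterated logarithm is a valid convergence rate for the hierarchy of Jones and Peet, even for planar systems with convex semialgebraic regions of attraction. For admissible planar fields of degree $m$ and winding height at most one, $\Theta(m^2)$ logarithms are necessary and sufficient in the worst case. The bounds are asymptotic, with thresholds that depend on the system.

The lower bound applies to every method that returns a compact forward invariant semialgebraic subset of the ROA. Compactness cannot be dropped, since in our examples the open ROA itself has low degree. Methods that identify invariant boundary curves exactly may therefore avoid the obstruction. We have not shown that every admissible field has finite winding height.

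## Appendix A: From Entry Times to SOS Certificates

The polynomial in the derivative constraint of (1) always vanishes at the origin. Putinar's theorem requires strict positivity, so it does not apply to that polynomial directly, although the proof in [1] uses it in this way. We first factor out squares of linear forms.

**Proposition 4.** *Let $f$ be admissible. There is $C$ such that, for $T\ge1$ and $d\ge e^{CT}$, some feasible point and every solution of (1) miss area at most*
$$\mu\{x\in D:V(x)>T\}+Ce^{-\lambda T}.$$

*Proof.* Write $\mathcal LF:=\nabla F\cdot f-\lambda|x|^{2\beta}F$ and $\eta:=e^{-2\lambda T}$. Let $\mathcal Q$ be the cone of polynomials $s_0+s_1g$ with $s_0,s_1$ sums of squares. Put $(l_1,l_2,l_3):=(x_1,x_2,x_1+x_2)$.

**Step 1: a fixed correction.** We find a polynomial $F_0\ge1$ with
$$-\mathcal LF_0-\textstyle\sum_il_i^2\in\mathcal Q.\tag{10}$$
Choose $P\succ0$ with $f'(0)^TP+Pf'(0)=-5I$. Put $F_0:=\gamma+x^TPx$ with $\gamma\ge1$, and $b:=-P(f-f'(0)x)$. Then
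$$-\nabla F_0\cdot f=4|x|^2+|x+b|^2-|b|^2,\qquad3|x|^2-\textstyle\sum_il_i^2=(x_1-x_2)^2.$$
The monomials of $b$ have degrees between $2$ and $m:=\deg f$. So $C\sum_{j=2}^m|x|^{2j}-|b|^2$ is a sum of squares for large $C$. The polynomial in (10) is therefore a sum of squares plus
$$|x|^2\Big(1-C\sum_{j=2}^m|x|^{2j-2}+\lambda\gamma|x|^{2\beta-2}\Big).$$
For large $\gamma$ the bracket is positive on $\overline B_R$, so it belongs to $\mathcal Q$ by Theorem 4. This proves (10).

**Step 2: a smooth subsolution.** The function $V$ is analytic near the origin, because its defining integral converges uniformly on a complex neighbourhood. For every $t\ge0$,
$$V(x)=\int_0^t|\phi_f(x,s)|^{2\beta}ds+V(\phi_f(x,t)),\tag{11}$$
so $V$ is analytic on $D$.

By (2), the set $\{V\le2T+1\}$ lies in the compact set $\phi_f(\mathcal E,-CT)\subset D$. Since $D$ is bounded, the variational equations bound the spatial derivatives of $\phi_f(\cdot,t)$ on $D$, up to order four, by $Ce^{Ct}$. Taking $t=CT$ in (11), the derivatives of $V$ up to order four are at most $e^{CT}$ on $\{V\le2T+1\}$.

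Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
$$U_T:=\chi(V-2T)e^{-\lambda V},\qquad G_T:=-\chi'(V-2T)e^{-\lambda V}\ge0,$$
both extended by zero outside $D$. They are smooth, have compact support in $D$, and have $C^4$ norms at most $e^{CT}$. Since $\dot V=-|x|^{2\beta}$, they satisfy
$$\mathcal LU_T=|x|^{2\beta}G_T,\qquad0\le U-U_T\le\eta,\qquad\nabla U_T(0)=0.$$

**Step 3: polynomial approximation.** By Theorem 3, there are polynomials $\tilde U,\tilde G$ of degree at most $e^{CT}$ that are within $C\eta$ of $U_T,G_T$ in $C^3([-R,R]^2)$. After adding a linear term and a constant of size $O(\eta)$, we may assume that $\nabla\tilde U(0)=0$ and that $\tilde G\ge\eta$ on this square.

The polynomial $r:=\mathcal L\tilde U-|x|^{2\beta}\tilde G$ has $C^2$ norm at most $C\eta$ on the square. It satisfies $r(0)=0$ and $\nabla r(0)=0$. Taylor's formula with integral remainder and the identity $2x_1x_2=l_3^2-l_1^2-l_2^2$ give
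$$r=\textstyle\sum_ir_il_i^2,$$
where the $r_i$ are polynomials with $|r_i|\le C\eta$ on the square.

**Step 4: the certificate.** Put $F:=\tilde U-C_3\eta F_0$, where $C_3$ is a large constant. Then
$$\mathcal LF=|x|^{2\beta}\tilde G+\sum_i(r_i+C_3\eta)\,l_i^2+C_3\eta\Big(-\mathcal LF_0-\sum_il_i^2\Big).\tag{12}$$
Also $F\le U_T-\eta$ on the square, so $F(0)\le1$. The function $U_T$ vanishes on $\partial B_R$ and has Lipschitz constant at most $e^{CT}$. Hence $U_T\le\theta g$ on $\overline B_R$ for some constant $\theta\le e^{CT}$.

The polynomials $\tilde G$, $r_i+C_3\eta$ and $\theta g-F$ are thus at least $\eta$ on $\overline B_R$. Their degrees and their norms on the square are at most $e^{CT}$. By Theorem 4 they belong to $\mathcal Q$, with multipliers of degree at most $e^{CT}$. Together with (10) and (12), this shows that $J:=1-F$ is feasible for (1) when $d\ge e^{CT}$.

**Step 5: the area.** By construction $\int_\Lambda(U-F)\,dx\le C\eta$. By optimality, the same holds with $1-P_d$ in place of $F$. In both cases the integrand is nonnegative, by Lemma 1, and it is at least $e^{-\lambda T}$ at every missed point with $V\le T$. These points therefore have area at most $Ce^{-\lambda T}$. ∎

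## Appendix B: Algebraic Functions Cannot Decay Quickly Throughout an Interval

**Lemma 7.** *Let $n\ge1$, let $H\in\mathcal P_n$ be nonzero, and let $I$ be a compact interval of length $|I|>0$. Suppose that $\psi:I\to(0,\infty)$ satisfies $H(\psi(v),v)=0$ and that, for some $L>0$,*
$$\log\psi(v)-\log\psi(v')\ge L(v'-v)\quad\text{whenever }v<v'.$$
*Then $L|I|\le18n^5$.*

*Proof.* Write $H=\sum_{i=0}^nH_i(v)u^i$ and discard the coefficients that vanish identically. The others have at most $n(n+1)/2\le n^2$ complex roots in total.

Divide $I$ into $2n^2$ equal parts. The interior of some part contains the real part of no root. Let $I'$ be its middle third, so that $|I'|=|I|/(6n^2)$. Every root is at distance at least $|I'|$ from $I'$. Hence no $H_i$ vanishes on $I'$, and
$$|H_i(v)/H_i(v')|\le2^n\quad\text{for }v,v'\in I'.$$

For each $v\in I'$, the nonzero terms $H_i(v)\psi(v)^i$ sum to zero. The two largest in absolute value therefore differ by a factor of at most $n$. There are at most $n^2$ pairs of indices. So, among $n^2+1$ equally spaced points spanning $I'$, two points $v<v'$ give the same pair $i<j$. For these points,
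$$\big(\psi(v)/\psi(v')\big)^{j-i}\le n^24^n\le e^{3n}.$$
Since $v'-v\ge|I|/(6n^4)$, we obtain $L|I|/(6n^4)\le3n$. ∎

## Appendix C: Results from the Literature

**Theorem 3** (Simultaneous approximation [14]). *Let $G\in C^4(\mathbb R^2)$ be supported in $[-R,R]^2$. For every $n\ge4$ there is $\tilde G\in\mathcal P_n$ with*
$$\|G-\tilde G\|_{C^3([-R,R]^2)}\le C\|G\|_{C^4}/n,$$
*where $C$ depends only on $R$.*

**Theorem 4** (Effective Positivstellensatz [15], for the disc). *Let $n\ge1$. Suppose $G\in\mathcal P_n$ satisfies $G\ge\eta>0$ on $\overline B_R$ and $|G|\le L$ on $[-R,R]^2$. Then $G=s_0+s_1(R^2-|x|^2)$, where $s_0,s_1$ are sums of squares of degree at most $C(nL/\eta)^C$. The constant $C$ does not depend on $G$, $n$, $L$ or $\eta$.*

An isolated zero of a planar analytic vector field is *elementary* if its Jacobian has a nonzero eigenvalue. Its *multiplicity* is the intersection multiplicity of the two components of the field.

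**Theorem 5** (Bendixson, Seidenberg, van den Essen; see [12, §8]). *An isolated zero of multiplicity $n$ is resolved into elementary zeros by at most $2n+1$ blow-ups. Each blow-up increases the total multiplicity by at most one. In particular, at most $3n+1\le4n$ zeros remain.*

**Theorem 6** (Orbital normal forms; see [13, Ch. 2]). *Near a hyperbolic saddle, a planar analytic vector field has smooth coordinates in which $\dot\xi_1=a\xi_1$ and $\dot\xi_2=-b\xi_2$, with $a,b$ positive functions. Near an isolated zero with exactly one nonzero eigenvalue, a smooth change of coordinates and multiplication by a smooth positive function bring it to the form*
$$\dot\xi_1=\pm\xi_1^n(1+\alpha\xi_1^{n-1}),\qquad\dot\xi_2=\pm\xi_2,$$
*with $n\ge2$ and $\alpha\in\mathbb R$.*
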